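# Discrimination Networks: Finite-Time Convergence for Almost All Inputs under Arbitrary Lateral Inhibition, and Exact Evidence Despite Failing Units

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jain and Wysotzki showed that a fully connected network of differentiating units with identical inhibitory weights selects a maximum in finite time and approximates the evidence for it. We strengthen this result in two directions. First, we allow arbitrary inhibitory weights without self-connections, and arbitrary $C^1$ transfer functions through the origin with positive slope. If units stay off once they have switched off, every such network reaches an equilibrium in finite time from almost every initial state. Second, we construct a network of $5n$ groups of $k$ units that ranks any $n$ positive inputs and returns their evidence exactly, within a time independent of the input. This remains true when units fall silent at arbitrary moments, provided one unit per group survives. For inputs in $(0,1]$, the method computes every continuous piecewise affine measure of evidence. For the canonical measure it then needs $O(kn)$ units and $O(k^2n)$ synapses, which is optimal if every surviving output unit must be exact.

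**Keywords:** competitive systems, distributed redundancy, evidential response, fault tolerance, finite-time convergence, maximum selection, winner-take-all networks.

## 1 Introduction

Picking the largest of $n$ numbers $a_1,\dots,a_n$ is the standard task of *winner-take-all* (WTA) networks (Feldman & Ballard, 1982; Lippmann, 1987). Convergence proofs for such inhibitory networks commonly rest on symmetric weights (Cohen & Grossberg, 1983). General competitive systems can show essentially any dynamics (Smale, 1976), and the almost-everywhere convergence theorem of Hirsch (1985) concerns cooperative systems. Convergence in finite time is known for specially designed circuits, such as those of Liu, Dang, & Cao (2010) and Li, Li, & Wang (2013).

Jain & Wysotzki (2004) introduced *discrimination networks*, whose units stop firing when their activation stops decreasing. Their main result (Proposition 4.1, together with Proposition 3.6) states that the network reaches an equilibrium in finite time and has three properties: $(P_1)$ intensity normalization, $(P_2)$ contrast enhancement, and $(P_3)$ evidential response. The last means that the final activation of the winner $i$ approximates the canonical measure $\delta_i=a_i-\bar a$.

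That result has two limitations. The first is *uniformity*. The proof solves the equations in closed form, so it needs linear units and the same weight between every pair of units.

The second is *inexactness*. The evidence is attained only in the limit of infinitely many redundant copies of each unit. Moreover, failures among the copies change the average that the network computes.

This paper addresses both limitations.

1. **Convergence (Theorem 4.1).** Suppose there are no self-connections and switching off is permanent. Then finite-time convergence holds from almost every initial state, for all inhibitory weights and all $C^1$ transfer functions through the origin with positive slope. If the slopes are bounded away from zero and infinity, the settling time has an exponential tail.
2. **Exact evidence (Theorem 5.1).** With suitably chosen weights, $5n$ groups of $k$ linear units rank all positive inputs and return every $\delta_i$ exactly, in bounded time. Up to $k-1$ units of each group may fall silent at any time. The output layer normalizes its intensity exactly and enhances contrasts.
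3. **Size (Theorem 5.2 and Proposition 5.1).** For inputs in $(0,1]$, exactness and fault tolerance extend to every continuous piecewise affine measure. For the canonical measure, the numbers of units and synapses are optimal up to constant factors among networks whose surviving output units are all exact.

To our knowledge, neither the convergence theorem nor an exact evidential response was previously available for discrimination networks.

The convergence proof uses two facts: between switchings the flow preserves volume, and every active unit slows down. It also uses the time reversal familiar from Hirsch (1985). The closest statement we know is due to Lienkaemper (2022, Theorem 9.1). She shows that trajectories of competitive threshold-linear networks are attracted to the closure of the region where the derivatives do not all have the same sign.

Unit failures have been studied in other models. El Mhamdi & Guerraoui (2017) bound the error that crashes cause in feedforward networks. Zlokapa et al. (2022) use concatenated codes against random failures below a threshold rate. Barrett, Denève, & Machens (2016) show that recurrent balance lets surviving neurons compensate for lost ones. Our construction uses compensation of this kind and makes it exact.

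The construction borrows three further ideas:

- measuring a quantity by integrating until a threshold is crossed, as in dual-slope converters and time-mode circuits (Ravinuthula et al., 2009);
- selecting a maximum by an ascending auction (Milgrom & Weber, 1982);
- letting each layer finish before the next one can switch, as in Stanojevic et al. (2022).

Section 2 defines the model. Section 3 studies the smooth system that governs it between switchings, and Section 4 derives convergence. Section 5 constructs the exact networks, and Section 6 concludes. The proofs are in the appendices.

**Notation:** We write $\bar a=\frac1n\sum_i a_i$ and $\delta_i=a_i-\bar a$, and assume $n\ge2$. The restriction of a vector $\boldsymbol x$ to an index set $S$ is $\boldsymbol x_S$. The cube $[-M,M]^d$ is denoted by $\mathcal C_M$, with $d$ clear from the context. Lebesgue measure is written vol, and surface measure on a hypersurface is written area.

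## 2 Maximum selection with a general discrimination network

A *discrimination network* has $N$ units, weights $w_{ij}\ge0$ with $w_{ii}=0$, and transfer functions $h_j\in C^1(\mathbb R)$ with $h_j(0)=0$ and $h_j'>0$. Unit $j$ is *presynaptic* to unit $i$ if $w_{ij}>0$. The network is *linear* if $h_j(x)=x$ for all $j$. It has *bounded slopes* if $0<\inf h_j'\le\sup h_j'<\infty$ for all $j$.

At time $t$ a set $S(t)$ of units is *active*, and all units obey

$$\dot x_i=-\sum_j w_{ij}y_j,\qquad y_j=\begin{cases}h_j(x_j)& j\in S(t),\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

We call $\sum_jw_{ij}y_j$ the *inhibition* of unit $i$.

All units start active. Whenever some active units have inhibition $\le0$, including at $t=0$, these units switch off together and stay off. The inhibitions are then recomputed. Such rounds are repeated at the same instant until every active unit has positive inhibition. We call this a *cascade*, and $S(t)$ is the set that remains after it.

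Active units have strictly decreasing activations. The network is therefore at equilibrium exactly when $S(t)=\emptyset$. The first such time is the *settling time* $T\in[0,\infty]$.

Jain & Wysotzki (2004) express switching by the implicit equation $y_i=x_i\mathbf 1[\dot x_i<0]$. That equation alone does not determine a trajectory, since $\boldsymbol y=\boldsymbol 0$ always solves it. Our rule makes their verbal description precise. For general weights, the permanence of switching is an assumption of our model.

**The uniform network.** The original network is linear, with $w_{ij}=w>0$ for $i\ne j$. Let the initial state be positive and nonconstant, with mean $\mu$ and maximum $\mu+\Delta$. Until the first switching,

$$x_i(t)=(x_i(0)-\mu)e^{wt}+\mu e^{-(N-1)wt}.$$

As in Jain & Wysotzki (2004, Proposition 3.5), the maximal units turn first. They do so at time $t_*$ with activation $x_*$, where

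$$t_*=\frac{\ln\rho}{Nw},\qquad x_*=\frac N{N-1}\,\rho^{1/N}\Delta,\qquad \rho=\frac{(N-1)\mu}{\Delta}>1.\tag{2}$$

Once they switch off, the remaining activations have a sum $\sigma\le0$. The second round keeps only units with $x_i<\sigma$. These are negative, so the third round removes them. Thus $T=t_*$, and our rule reproduces the original behavior.

Formula (2) shows how much redundancy achieves in this network. With $k$ copies of each input we have $N=kn$. The relative error of the evidence is always positive, and for a fixed input it is asymptotic to $(\ln N)/N$. If $k-1$ copies of a unique winner $i$ are lost, the response tends to $\frac n{n-1}\delta_i$ as $k\to\infty$, rather than to $\delta_i$.

## 3 The associated smooth model

Between two cascades the active units form an autonomous system. We first bound the time spent in such a *phase*, and then study the passage from one phase to the next.

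### 3.1 The model

For a nonempty set $S$ of units and $\boldsymbol x\in\mathbb R^S$, put

$$v_i^S(\boldsymbol x)=\sum_{j\in S}w_{ij}h_j(x_j),\qquad U_S=\{\boldsymbol x\in\mathbb R^S: v^S_i(\boldsymbol x)>0\text{ for all }i\in S\}.$$

The *associated smooth model* is $\dot{\boldsymbol x}=F^S(\boldsymbol x):=-(v_i^S(\boldsymbol x))_{i\in S}$, with local flow $\phi^S_t$. Since $w_{ii}=0$, the field $F^S$ has divergence zero. By Liouville's theorem the flow preserves volume.

Inside $U_S$ the speeds cannot increase:

$$\frac{d}{dt}v^S_i=-\sum_{j\in S}w_{ij}h_j'(x_j)\,v^S_j\le0.\tag{3}$$

Hence a solution starting at $\boldsymbol x\in U_S$ exists up to its exit time $\tau_S(\boldsymbol x)\in(0,\infty]$. If this time is finite, the exit point lies on one of the sets $\Sigma_i^S=\{v_i^S=0\}$, $i\in S$. Every exit shrinks the active set, so there are at most $N$ phases. Inactive units merely integrate their inhibition. The network therefore has a unique trajectory for all $t\ge0$.

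If $U_S\neq\emptyset$, every unit of $S$ has a presynaptic unit in $S$. In that case $|S|\ge2$, and each $\Sigma_i^S$ is a $C^1$ hypersurface.

### 3.2 Duration of a phase

A long phase squeezes the state into an exponentially thin set. Since volume is preserved, few initial states can lead there.

**Lemma 3.1** *Let $U_S\ne\emptyset$ and $M\ge1$. Put*

$$V=\max_i\sum_jw_{ij}h_j(M),\qquad c=\min\{w_{ij}h_j'(\xi): w_{ij}>0,\ 0\le\xi\le M\}.$$

*Then, for all $t\ge0$,*

$$\operatorname{vol}\{\boldsymbol x\in U_S\cap\mathcal C_M:\tau_S(\boldsymbol x)>t\}\le \frac{N^3V}{c}\,(2M+Vt)^{N-1}e^{-ct}.$$

**Proof:** Appendix A. □

### 3.3 Passage between phases

Let $T_S(\boldsymbol x)$ be the remaining settling time when the active set is $S$ and its state is $\boldsymbol x\in U_S$. Put $T_\emptyset=0$. If the phase ends at the point $\boldsymbol p$ and the cascade leaves the set $S'$, then

$$T_S(\boldsymbol x)=\tau_S(\boldsymbol x)+T_{S'}(\boldsymbol p_{S'}).\tag{4}$$

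The exit time is lower semicontinuous, so $T_S$ is Borel by induction on $|S|$. For $t\in[0,\infty]$ define

$$B_S(t)=\{\boldsymbol x\in U_S:T_S(\boldsymbol x)\ge t\},\qquad b_S(M,t)=\operatorname{vol}(B_S(t)\cap\mathcal C_M).$$

Lemma 3.1 cannot simply be applied to each phase in turn. Later phases start on a hypersurface, which could conceivably lie inside the exceptional null set. The next lemma excludes this.

**Lemma 3.2** *Let $U_S\neq\emptyset$, $i\in S$ and $\emptyset\ne S'\subseteq S\setminus\{i\}$. Put $G(t)=\{\boldsymbol p\in\Sigma_i^S:\boldsymbol p_{S'}\in B_{S'}(t)\}$.*

1. *If $\operatorname{vol}B_{S'}(\infty)=0$, then $\operatorname{area}G(\infty)=0$.*
2. *If the network has bounded slopes, there is a constant $C$ such that, for all $M\ge1$ and $t\ge0$,*
$$\operatorname{area}(G(t)\cap\mathcal C_M)\le CM^{2N}\,b_{S'}(CM,t)^{1/2}.$$

**Proof:** Appendix A. □

## 4 Analysis of the general discrimination network

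Induction on the number of active units now gives convergence. No symmetry, connectivity or size condition is imposed on the weights.

**Theorem 4.1 (Convergence)** *Consider any discrimination network as defined in Section 2.*

1. *The settling time is finite for almost every initial state in $\mathbb R^N$.*
2. *If the network has bounded slopes, there are constants $C,\gamma>0$, depending on the network, such that for all $M\ge1$ and $t\ge0$,*
$$\operatorname{vol}\{\boldsymbol x(0)\in\mathcal C_M:T\ge t\}\le CM^Ce^{-\gamma t}.$$
3. *If the network is linear and $T=\infty$, then some set $K$ of at least two units stays active forever and has an irreducible weight matrix $\boldsymbol W_K$. From some time on, $-\dot{\boldsymbol x}_K$ is a Perron eigenvector of $\boldsymbol W_K$.*

**Proof:** Appendix A. □

Part 3 recovers the convergence statement of Jain & Wysotzki (2004).

**Corollary 4.1** *The uniform network settles from every initial state with distinct entries.*

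**Proof:** The Perron vectors of $\boldsymbol W_K$ are constant. In the uniform network, two active units satisfy $\dot x_i-\dot x_j=w(x_i-x_j)$. So their velocities can agree only if their initial activations agree. □

The restrictions in Theorem 4.1 are needed, as three examples show.

- For two uniform units with positive inputs, $T=\frac1{2w}\ln\frac{a_1+a_2}{|a_1-a_2|}$. This is infinite on the diagonal, and its tail is of exponential order.
- A single self-inhibiting unit, $\dot x=-y$, never settles from a positive state.
- An excitatory pair, $\dot x_1=y_2$ and $\dot x_2=y_1$, never settles from a negative state.

Theorem 4.1 does not say that arbitrary weights select the correct winner. Correct selection requires a choice of weights, to which we now turn.

## 5 Exact evidential response by distributed redundancy

A unit *fails* at time $t\ge0$ if it is removed from the active set at that time and its activation is disregarded afterwards. A cascade may follow. A unit that never fails is *intact*.

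The networks below consist of groups of $k\ge1$ linear units. A pattern of failures is *admissible* if every group contains an intact unit. The failure times are arbitrary.

### 5.1 Balancing blocks

A *block* with $m$ channels consists of *reference* groups $R_1,\dots,R_m$ and *driver* groups $D_1,\dots,D_m$, connected as follows.

- Every driver inhibits every reference unit of the block with weight $1$.
- Every unit of $R_i$ inhibits every unit of $D_i$ with weight $\varepsilon>0$. Drivers receive nothing else.
- The units of $R_i$ may receive a common nonnegative external inhibition. It vanishes from a time $t_0\ge0$ on, and its integral is denoted by $P_i$.

The *charge* of the block is

$$Q(t)=\int_0^t\sum_{d\in D_1\cup\dots\cup D_m}y_d(s)\,ds.$$

A driver group keeps firing until its references have been brought down to zero. Failures change how long this takes, but for identical references they do not change the charge required.

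**Lemma 5.1** *Let $\alpha_i,\beta_i,M_i,\zeta_i$ and $t_1$ be positive numbers. Assume that, for all $i$, all $r\in R_i$ and all $d\in D_i$,*

$$x_r(0)\le M_i,\qquad \alpha_i\le x_r(0)-P_i\le\beta_i,\qquad \zeta_i\le x_d(0)\le2\zeta_i,$$

$$\text{(a) } 2kt_0\sum_l\zeta_l<\alpha_i,\qquad \text{(b) } \zeta_it_1\ge2\beta_i,\qquad \text{(c) } 2\varepsilon kM_it_1\le\zeta_i.$$

*Then the following hold under every admissible pattern of failures.*

1. *The intact units of $D_i$ switch off at a common time $s_i\in(t_0,t_1]$, and $\alpha_i\le Q(s_i)\le\beta_i$.*
2. *Active drivers have positive output. The charge increases strictly up to time $\max_is_i$, and from then on the whole block is inactive.*

**Proof:** Appendix B. □

### 5.2 Properties $(P_1)$–$(P_3)$ in exact form

The network $\mathcal N(n,k)$ consists of one selection block with $n$ channels, $n$ measuring blocks with one channel each, and $n$ evidence groups. We put $\varepsilon=1/(16k)$ and connect the groups as in Table 1.

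| Group | Role | Initial activation | Inhibited by | Weight |
|---|---|---|---|---|
| $R_i$ | selection reference | $a_i$ | $D_1,\dots,D_n$ | $1$ |
| $D_i$ | selection driver | $a_i$ | $R_i$ | $\varepsilon$ |
| $R_i'$ | measuring reference | $a_i$ | $D_i'$ | $1$ |
| $D_i'$ | measuring driver | $a_i$ | $R_i'$ | $\varepsilon$ |
| $E_i$ | evidence | $\frac{n-1}{n}a_i$ | $D_j'$ for all $j\ne i$ | $1/n$ |

Table 1. The $5n$ groups of $\mathcal N(n,k)$.

As in the uniform network, every unit starts at a value proportional to a single input. Let $e_i(t)$ denote the common activation of the intact units of $E_i$.

**Theorem 5.1 (Exact evidence)** *For every input $\boldsymbol a\in(0,\infty)^n$ and every admissible pattern of failures, $\mathcal N(n,k)$ settles at a time $T\le4$ and has the following properties.*

- ***Selection.** The intact units of $D_i$ switch off strictly before those of $D_j$ if and only if $a_i<a_j$. The intact units of $R_i$ end at $a_i-\max_ja_j$.*
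- ***$(P_1)$ Intensity normalization.** The intensity $\sum_ie_i(t)$ of the evidence layer is nonincreasing and ends at $0$.*
- ***$(P_2)$ Contrast enhancement.** Every contrast $e_i-e_j$ ends at $\frac n{n-1}$ times its initial value. Without failures, $e_i(t)-e_j(t)=\kappa(t)\,(e_i(0)-e_j(0))$ for a common factor $\kappa$ that increases strictly until it reaches $\frac n{n-1}$.*
- ***$(P_3)$ Evidential response.** We have $e_i(T)=\delta_i$ for every $i$.*

*Suppose instead that each unit is initialized from its own copy of $a_i$, with error at most $\eta\le\frac13\min_ja_j$. Under admissible failures we still have $T\le4$. Every intact unit of $E_i$ then ends within $2\eta$ of $\delta_i$, and $D_i$ switches off before $D_j$ whenever $a_j-a_i>2\eta$.*

**Proof:** Appendix B. □

The winner is thus the last selection driver group to keep firing. At equilibrium it is marked by a reference value of zero, while all losing references are negative. The evidence is exact for all inputs at once, already for $k=1$. If units fail independently with any probability $p<1$, the conclusions hold with probability at least $1-5np^k$.

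Multiplying all weights by $4/T_0$ replaces the bound $4$ by any prescribed $T_0>0$. At comparable weights a large uniform network is faster on typical inputs, but its settling time (2) is unbounded near constant inputs.

Without noise and failures, the trajectory of $\mathcal N(n,k)$ also solves the original equation $y_i=x_i\mathbf 1[\dot x_i<0]$, read with right derivatives. Indeed, an inactive selection driver receives only nonpositive outputs, and every other inactive unit has inhibition zero.

### 5.3 Other measures and sparse wiring

For bounded inputs, blocks can be composed. A *circuit of size $s$* is a list of $s$ functions of $\boldsymbol a$, called *nodes*. The first $n$ nodes are the inputs. Each later node has the form $\max(\ell_1,\ell_2)$, where each $\ell_i$ is an affine function of at most two earlier nodes. We allow $\ell_1=\ell_2$.

Every continuous piecewise affine function on $[0,1]^n$ with finitely many pieces is a maximum of minima of affine functions (Ovchinnikov, 2002). It is therefore a node of some circuit.

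**Theorem 5.2 (General measures)** *Given a circuit of size $s$, an integer $k\ge1$ and a time $T_0>0$, there is a linear discrimination network with the following properties.*

1. *It has at most $9s$ groups of $k$ units and $O(k^2s)$ synapses. Each unit starts at a constant or at one of the inputs.*
2. *For every $\boldsymbol a\in(0,1]^n$ and every admissible pattern of failures, it settles by time $T_0$. For every node $g$, the intact units of a designated group end at exactly $g(\boldsymbol a)$.*

**Proof:** Appendix B. □

Running sums and running maxima give a circuit of size $O(n)$ that contains all $\delta_i$ and all $a_i-\max_ja_j$. On $(0,1]^n$, exact selection with evidence therefore needs only $O(kn)$ units and $O(k^2n)$ synapses. The redundant uniform network has about $k^2n^2$ synapses. The price of this construction is a range of weights that can grow exponentially with the depth of the circuit.

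### 5.4 How much redundancy is necessary

Exactness requires extra units even when nothing fails. Under failures, the sizes just obtained cannot be improved in order.

**Proposition 5.1 (Lower bounds)**

1. *Consider a discrimination network with exactly $n$ units and $x_i(0)=\theta_ia_i$, where the $\theta_i>0$ are fixed. Whatever its weights and transfer functions, there is a positive input with distinct entries on which it does not settle with the winner $i$ at $\delta_i$.*
2. *Consider a discrimination network in which each initial activation depends on at most one input, and let $E_1,\dots,E_n$ be disjoint sets of units. Suppose that, for all $\boldsymbol a\in(0,1]^n$ and whenever fewer than $k$ units fail, each $E_i$ contains an intact unit and all its intact units end at $\delta_i$. Then the network has at least $kn$ units and $k^2n$ synapses.*

**Proof:** Appendix B. □

## 6 Conclusion

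Finite-time convergence of discrimination networks does not depend on uniform weights. When switching is permanent, it follows for almost every initial state from inhibition and the absence of self-connections. Likewise, the error in the evidential response comes from the uniform wiring. With balancing blocks, the same units return the evidence exactly and in bounded time, as long as one unit in each group survives. For positive similarity scores, this supplies the exact coefficients of the evidential learning rule of Jain & Wysotzki (2004).

Our failure model covers units that fall silent. It does not cover units that emit wrong signals or the loss of individual synapses, and exactness presupposes exact weights on the outputs of the drivers. We also leave open how the rate $\gamma$ in Theorem 4.1 depends on the size of the network.

## A Proofs of Sections 3 and 4

Throughout, $C\ge1$ denotes a constant that depends only on the network and may change from line to line.

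We use the following flux formula. Let $F$ be a $C^1$ field of divergence zero with local flow $\phi$, and let $\Sigma$ be a $C^1$ hypersurface with unit normal $\nu$. The derivative of $\Phi(s,\boldsymbol p)=\phi_{-s}(\boldsymbol p)$ sends $(\sigma,\xi)$ to $D\phi_{-s}(\boldsymbol p)(\xi-\sigma F(\boldsymbol p))$. Since $\det D\phi_{-s}=1$, its Jacobian is $|\langle F,\nu\rangle(\boldsymbol p)|$. For a Borel set $Z\subseteq\mathbb R\times\Sigma$ on which $\Phi$ is defined, the area formula therefore gives

$$\operatorname{vol}\Phi(Z)\le\int_Z|\langle F,\nu\rangle(\boldsymbol p)|\,ds\,dA(\boldsymbol p),\tag{5}$$

with equality if $\Phi$ is injective on $Z$.

**Proof of Lemma 3.1:**
Let $\boldsymbol x\in U_S\cap\mathcal C_M$ with $\tau_S(\boldsymbol x)>t$, and put $\boldsymbol z=\phi_t^S(\boldsymbol x)$. By (3), all speeds lie in $(0,V]$ during $[0,t]$. Hence $\boldsymbol z\in[-M-Vt,M]^S$.

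Since $\boldsymbol z\in U_S$, every unit of $S$ has a presynaptic unit $j\in S$ with $z_j>0$. Following such units backwards, we find a directed cycle $\Gamma$ on which $\boldsymbol z$ is positive. Activations decrease, so those on $\Gamma$ lie in $(0,M]$ throughout $[0,t]$.

If $j$ precedes $i$ on $\Gamma$, then (3) gives $\dot v^S_i\le-c\,v^S_j$. Summing around the cycle and integrating yields

$$\sum_{i\in\Gamma}v_i^S(\boldsymbol z)\le NVe^{-ct}.$$

So for some pair $i,j\in S$ with $w_{ij}>0$, the point $\boldsymbol z$ belongs to

$$A_{ij}=\{\boldsymbol z\in[-M-Vt,M]^S:\ 0<z_j\le M,\ \ 0<v_i^S(\boldsymbol z)\le NVe^{-ct}\}.$$

For $0\le z_j\le M$ we have $\partial v_i^S/\partial z_j\ge c$. With the other coordinates fixed, $z_j$ is thus confined to an interval of length at most $NVe^{-ct}/c$. Fubini's theorem gives

$$\operatorname{vol}A_{ij}\le(2M+Vt)^{N-1}NVe^{-ct}/c.$$

There are at most $N^2$ pairs, and $\phi_t^S$ is injective and preserves volume. The bound follows. □

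**Proof of Lemma 3.2:**
We may assume $U_{S'}\ne\emptyset$, since otherwise $G(t)$ is empty.

*Case 1: unit $i$ has a presynaptic unit $j\in S\setminus S'$.*

The function $v_i^S$ has positive derivative in $x_j$. So $\Sigma_i^S$ is the graph of a $C^1$ function that expresses $x_j$ through the other coordinates, on an open subset of $\mathbb R^{S\setminus\{j\}}$. The set $G(t)$ is the part of this graph over $B_{S'}(t)\times\mathbb R^{S\setminus(S'\cup\{j\})}$. A $C^1$ graph over a null set has area zero, which proves part 1.

With bounded slopes, the graph has bounded gradient. Hence

$$\operatorname{area}(G(t)\cap\mathcal C_M)\le CM^Nb_{S'}(M,t).$$

Part 2 follows because $b_{S'}(M,t)\le(2M)^N$.

*Case 2: all units of $S$ that are presynaptic to $i$ lie in $S'$.*

Now $v_i^S$ depends only on $\boldsymbol x_{S'}$ and coincides with $g:=v_i^{S'}$. Put $\Sigma'=\{g=0\}\subseteq\mathbb R^{S'}$ and $G'(t)=\Sigma'\cap B_{S'}(t)$. Then $G(t)=G'(t)\times\mathbb R^{S\setminus S'}$. For $F=F^{S'}$ we have

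$$\langle\nabla g,F\rangle=-\sum_{j\in S'}w_{ij}h_j'(x_j)\,v_j^{S'}<0\qquad\text{on }U_{S'}.\tag{6}$$

Follow the flow of $F$ backwards from a point $\boldsymbol p\in G'(t)$. By (3), the speeds do not decrease in backward time, so the backward orbit stays in $U_{S'}$ as long as it exists. Its remaining settling time grows, so it also stays in $B_{S'}(t)$. By (6), it never meets $\Sigma'$ again.

The map $(s,\boldsymbol p)\mapsto\phi^{S'}_{-s}(\boldsymbol p)$ is therefore injective for $s\ge0$ and $\boldsymbol p\in G'(t)$. Let $\sigma(\boldsymbol p)>0$ be the smaller of $1$ and the backward lifetime of $\boldsymbol p$. The equality case of (5) gives

$$\int_{G'(t)}\sigma\,|\langle F,\nu\rangle|\,dA\le\operatorname{vol}B_{S'}(t).$$

The integrand is positive by (6). Taking $t=\infty$ proves part 1.

Now assume bounded slopes. Then $F$ is globally Lipschitz and $F(\boldsymbol 0)=\boldsymbol 0$. So $\sigma=1$, and within one unit of time the backward flow keeps $\mathcal C_M$ inside $\mathcal C_{CM}$. With $b=b_{S'}(CM,t)$ we obtain

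$$\int_{G'(t)\cap\mathcal C_M}|\langle F,\nu\rangle|\,dA\le b.$$

Fix a unit $j\in S'$ presynaptic to $i$, and a number $\lambda>0$. By (6), $|\langle F,\nu\rangle|\ge v_j^{S'}/C$ on $G'(t)$. Hence the part of $G'(t)\cap\mathcal C_M$ where $v_j^{S'}\ge\lambda$ has area at most $Cb/\lambda$.

On the remaining part we have $0<v_j^{S'}<\lambda$. The bi-Lipschitz change of variables $u_l=h_l(x_l)$ turns $\Sigma'$ into a hyperplane through the origin and $v_j^{S'}$ into a linear form. If this form vanishes on the hyperplane, the remaining part is empty. Otherwise its image lies in a slab of the hyperplane of width at most $C\lambda$, inside $\mathcal C_{CM}$. In both cases its area is at most $CM^N\lambda$. Altogether,

$$\operatorname{area}(G'(t)\cap\mathcal C_M)\le C\,(b/\lambda+M^N\lambda).$$

Take $\lambda=\sqrt b$, or let $\lambda\to0$ if $b=0$. The coordinates in $S\setminus S'$ contribute a further factor of at most $(2M)^N$. This proves part 2. □

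**Proof of Theorem 4.1:**

(1) We show by induction on $|S|$ that $B_S(\infty)$ is null. This is trivial if $U_S=\emptyset$, which covers $|S|=1$.

Let $U_S\ne\emptyset$. The points with $\tau_S=\infty$ form a null set by Lemma 3.1. By (4), every other point of $B_S(\infty)$ lies on the backward orbit of a point of $G(\infty)$, for one of finitely many pairs $(i,S')$. The induction hypothesis and Lemma 3.2 show that each $G(\infty)$ has area zero. By (5), the backward orbits of its points form a null set. This completes the induction.

If $T=\infty$, the cascade at time $0$ leaves a nonempty set $S$ with $\boldsymbol x_S(0)\in B_S(\infty)$. By Fubini's theorem, such initial states lie in a finite union of null sets.

(2) We show by induction on $|S|$ that $b_S(M,t)\le CM^Ce^{-\gamma_St}$ for some $\gamma_S>0$. The cases $U_S=\emptyset$ and $t=0$ are trivial.

Let $t>0$ and $\boldsymbol x\in B_S(t)\cap\mathcal C_M$. With bounded slopes, the constant $c$ of Lemma 3.1 is bounded below independently of $M$, and $V\le CM$. So the points with $\tau_S>t/2$ satisfy a bound of the required form.

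For every other point, (4) shows that the exit point lies in some $G(t/2)$. Since speeds are at most $V$, it also lies in $\mathcal C_{M'}$ with $M'=CM(1+t)$. On this cube $|F^S|\le CM'$. By (5) and Lemma 3.2, these points have total volume at most

$$\sum_{i,S'}C\,t\,(M')^{2N+1}\,b_{S'}(CM',t/2)^{1/2}.$$

By the induction hypothesis, each term is at most $CM^C(1+t)^Ce^{-\gamma_{S'}t/4}$. Slightly decreasing the exponent absorbs the power of $1+t$, which completes the induction. Summing over the possible outcomes of the initial cascade, as in (1), proves part 2.

(3) Let $S\ne\emptyset$ be the active set in the last phase. Choose a strongly connected component $K$ of the synaptic graph on $S$ that receives no synapse from $S\setminus K$. Every unit of $S$ has a presynaptic unit in $S$ other than itself. Hence $|K|\ge2$, and $\boldsymbol W_K$ is irreducible. During the last phase, the vector $\boldsymbol v=-\dot{\boldsymbol x}_K=\boldsymbol W_K\boldsymbol x_K$ is positive and solves $\dot{\boldsymbol v}=-\boldsymbol W_K\boldsymbol v$.

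By the Perron–Frobenius theorem, the spectral radius $r$ of $\boldsymbol W_K$ is a simple eigenvalue with a positive left eigenvector $\boldsymbol q$. All other eigenvalues have real part below $r$.

The positive vector $\boldsymbol u=e^{rt}\boldsymbol v$ has constant scalar product with $\boldsymbol q$, so it is bounded. It solves $\dot{\boldsymbol u}=(r\boldsymbol I-\boldsymbol W_K)\boldsymbol u$. Apart from a simple eigenvalue $0$, all eigenvalues of this matrix have positive real part. A solution that is bounded in forward time must therefore lie in the kernel. Hence $\boldsymbol W_K\boldsymbol v=r\boldsymbol v$. □

## B Proofs of Section 5

**Proof of Lemma 5.1:**
All units of $D_i$ receive the same inhibition. Those that have not failed therefore switch off in the same round, at some time $s_i\in[0,\infty]$. Conditions (a) and (b) imply $t_0<t_1$.

Active units never exceed their initial activation. So the inhibition of a unit $d\in D_i$ is at most $\varepsilon kM_i$. By (c),

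$$x_d(t)\ge\zeta_i-\varepsilon kM_it\ge\zeta_i/2\qquad(0\le t\le t_1).$$

Thus active drivers have positive output on $[0,t_1]$. Since the external inhibition is nonnegative, the following holds on this interval, also between the rounds of a cascade:

$(*)$ As long as some driver is active, every reference unit that has not failed has positive inhibition and is active.

*The group $D_i$ switches off by time $t_1$.* Suppose $s_i>t_1$. An intact driver of $D_i$ then gives $Q(t_1)\ge\zeta_it_1/2\ge\beta_i$. Every unfailed $r\in R_i$ satisfies

$$x_r(t_1)=x_r(0)-P_i-Q(t_1)\le0.$$

So $D_i$ has inhibition $\le0$ at time $t_1$ and cannot be active. This contradiction shows $s_i\le t_1$.

*Lower bound on the charge.* At the start of the round in which $D_i$ switches off, the outputs of $R_i$ have sum $\le0$. By $(*)$, at least one unit of $R_i$ is active at that point. Hence some active $r\in R_i$ satisfies

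$$0\ge x_r(s_i)\ge x_r(0)-P_i-Q(s_i),$$

which gives $Q(s_i)\ge\alpha_i$.

*Upper bound on the charge.* An active driver of $D_l$ has output at most $2\zeta_l$. So (a) gives $Q(t_0)<\alpha_i$, and therefore $s_i>t_0$. For $t_0\le t<s_i$, the group $D_i$ has positive inhibition. Some $r\in R_i$ then satisfies $x_r(0)-P_i-Q(t)>0$, so $Q(t)<\beta_i$. By continuity, $Q(s_i)\le\beta_i$.

Before time $\max_is_i$ some driver is active, so $Q$ increases strictly. At that time the last drivers switch off, and the external inhibition has already ended. The reference units have inhibition zero and switch off in the same cascade. □

**Proof of Theorem 5.1:**
We treat both cases together, with $\eta=0$ when there is no noise. Apply Lemma 5.1 to each block, with

$$P_i=0,\quad t_0=0,\quad t_1=4,\quad \alpha_i=\zeta_i=a_i-\eta,\quad \beta_i=M_i=a_i+\eta.$$

Since $3\eta\le a_i$, we have $\beta_i\le2\alpha_i$. This gives the bounds on the initial activations and condition (b). Condition (a) is trivial. Condition (c) holds because $2\varepsilon kM_it_1=\beta_i/2\le\alpha_i$.

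All blocks are therefore inactive by time $4$. The evidence units then have inhibition zero, so $T\le4$.

In the selection block, $|Q(s_i)-a_i|\le\eta$, and $Q$ increases strictly up to $\max_is_i$. Hence $a_j-a_i>2\eta$ implies $s_i<s_j$. For $\eta=0$ we have $Q(s_i)=a_i$, so $s_i<s_j$ if and only if $a_i<a_j$. The final charge is then $\max_ja_j$, and the intact units of $R_i$ end at $a_i-\max_ja_j$.

Let $Q_j$ be the charge of the $j$-th measuring block. It is nondecreasing, and $|Q_j(T)-a_j|\le\eta$. An intact unit $u\in E_i$ satisfies

$$x_u(t)=x_u(0)-\frac1n\sum_{j\ne i}Q_j(t).$$

Since $\delta_i=\frac{n-1}na_i-\frac1n\sum_{j\ne i}a_j$, we obtain $|x_u(T)-\delta_i|\le2\eta$. This proves $(P_3)$ and its noisy version.

Now let $\eta=0$. The same formula gives

$$\sum_ie_i(t)=\frac{n-1}{n}\sum_j\bigl(a_j-Q_j(t)\bigr),$$

$$e_i(t)-e_j(t)=\frac{n-1}n(a_i-a_j)+\frac{Q_i(t)-Q_j(t)}n.$$

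These identities prove $(P_1)$ and the first statement of $(P_2)$.

In a linear network, both (1) and the switching rule are invariant under positive scaling of the state. Without failures we therefore have $Q_j(t)=a_jq(t)$, where $q$ is the charge of a measuring block with input $1$. It increases strictly from $0$ until it reaches $1$. The second statement of $(P_2)$ follows with $\kappa=1+q/(n-1)$. □

**Proof of Theorem 5.2:**
Say that a block *represents* a function $u$, with constant offset $B_u$ and constant deadline $t_u$, if the following hold for all inputs in $(0,1]^n$ and all admissible failures:

- its drivers have nonnegative output;
- it is inactive by time $t_u$;
- its final charge is $B_u+u(\boldsymbol a)$.

A measuring block from Section 5.2 represents an input, with offset $0$ and deadline $4$.

*The basic step.* Let $g=\max(\ell_1,\ell_2)$, where

$$\ell_i=b_i-\sum_uc_{iu}\,u,\qquad c_{iu}\ge0.$$

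Assume that the functions $u$ are bounded and already represented, with a common deadline $t_0$. Choose constants $B$ and $L$ such that $1\le B+\ell_i\le L$ on $(0,1]^n$.

Add a block with two channels. The drivers of the block for $u$ inhibit $R_i$ with weight $c_{iu}$. The units of $R_i$ start at the constant

$$M_i=B+b_i+\sum_uc_{iu}B_u.$$

Then $P_i=\sum_uc_{iu}(B_u+u(\boldsymbol a))\ge0$, and

$$x_r(0)-P_i=B+\ell_i(\boldsymbol a)=:\alpha_i=\beta_i\in[1,L].$$

In particular $M_i\ge1$. Start all drivers at a constant $\zeta>0$ with $4kt_0\zeta<1$. Put $t_1=2L/\zeta$, and choose $\varepsilon$ small enough for (c). None of these choices depends on the input, and (a) and (b) hold.

By Lemma 5.1, the final charge is $\max_i(B+\ell_i)=B+g$. So the new block represents $g$ with deadline $t_1$. It sends no synapses to earlier blocks and does not affect them.

*Assembling the circuit.* Process the nodes in order. After representing a node $u$, use the basic step to represent $-u$ as well. Every affine function of earlier nodes then has the form that the basic step requires, because a term $cu$ with $c>0$ equals $-c(-u)$.

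For each node $g$, add an output group that starts at $B_{-g}$ and is inhibited with weight $1$ by the drivers of the block for $-g$. Its intact units end at

$$B_{-g}-\bigl(B_{-g}-g(\boldsymbol a)\bigr)=g(\boldsymbol a).$$

They are inactive once those drivers are.

Each node uses at most two blocks of four groups and one output group. Each group receives synapses from a bounded number of groups. This gives the stated size. Finally, multiplying all weights by a common factor only rescales time, so the largest deadline can be made equal to $T_0$. □

**Proof of Proposition 5.1:**

(1) Suppose the network is exact on all positive inputs with distinct entries. Let $\Omega_i$ be the nonempty open set of initial states that arise from such inputs with winner $i$.

At a positive state, a unit has positive inhibition exactly when it has an active presynaptic unit. So the initial cascade leaves the same set $S$ for every positive state.

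Let $\boldsymbol x(0)\in\Omega_i$. For small $t$, the state $\boldsymbol x(t)$ lies in $\Omega_i$ and the active set is still $S$. Restarting the network at $\boldsymbol x(t)$ thus leads to the same final state. By exactness, the quantity $x_i/\theta_i-\frac1n\sum_lx_l/\theta_l$ is constant for small $t$. Taking its derivative at $t=0$ gives

$$\sum_{j\in S}\Bigl(\frac{w_{ij}}{\theta_i}-\frac1n\sum_l\frac{w_{lj}}{\theta_l}\Bigr)h_j(x_j)=0\qquad\text{on }\Omega_i.$$

For $i\in S$, differentiate this identity with respect to $x_i$. Since $w_{ii}=0$ and $h_i'>0$, we get $w_{li}=0$ for all $l$. So no unit of $S$ is presynaptic to any unit, which forces $S=\emptyset$.

The network therefore never moves, and $\theta_ia_i=a_i-\bar a$ on an open set of inputs. This is impossible for $n\ge2$.

(2) Each $E_i$ has at least $k$ units, since otherwise all of them could fail. This gives $kn$ units.

Suppose a unit $u\in E_i$ has fewer than $k$ presynaptic units, and let exactly these fail at time $0$. As there are no self-connections, $u$ is intact. It keeps its initial activation, which depends on at most one input. But $\delta_i$ depends on all $n\ge2$ inputs, a contradiction. Hence each of at least $kn$ units receives at least $k$ synapses. □
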